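\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tu}{\widetilde{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\large A Short Derivation of the Limiting Spectral Distribution\\
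of a Symmetrized Auto-Cross Covariance Matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jin et al.\ (2014) found the limiting spectral distribution (LSD) of a symmetrized auto-cross covariance matrix built from independent standardized entries, with dimension proportional to sample size. Bai and Wang (2015) reduced their moment assumption to the Lindeberg condition by means of a general theorem on products of random matrices. Under the Lindeberg condition, we prove the whole result, including the density, the support and the point mass, from one resolvent identity and one factorization of a quartic. No limit theorem for random matrices is quoted.
\end{abstract}

\section{Introduction}

In the dynamic factor model
$$\mathbf{R}_t=\sum_{i=0}^{q}\boldsymbol{\Lambda}_i\mathbf{F}_{t-i}+\be_t,$$
an $N$-dimensional observation is driven by $k$ factors, their first $q$ lags, and a noise vector $\be_t$. When $N$ is comparable to the sample size $T$, Jin et al.\ (2014) proposed to recover $k$ and $q$ from the outlying eigenvalues of the symmetrized sample autocovariance matrices at several lags $\tau$. To recognize an outlier, one has to know the spectrum produced by the noise alone, that is, by
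\begin{equation}\label{M}
\bM_N=\frac1{2T}\sum_{t=1}^{T}(\be_t\be_{t+\tau}^*+\be_{t+\tau}\be_t^*).
\end{equation}

Let $F^{\bM_N}$ be the empirical distribution of the eigenvalues of $\bM_N$. At lag $0$ its limit is the law of Mar\v{c}enko and Pastur (1967). At positive lags the limit is described by the next theorem.

\begin{thm}[Jin et al., 2014; Bai and Wang, 2015]\label{main}
Suppose that:
\begin{description}
\item[(a)] The lag $\tau$ is a fixed positive integer.
\item[(b)] $\be_t=(\ep_{1t},\dots,\ep_{Nt})'$ for $1\le t\le T+\tau$, where the complex random variables $\ep_{it}$, which may depend on $N$, are independent with $\rE\ep_{it}=0$ and $\rE|\ep_{it}|^2=1$, and for every $\eta>0$,
\begin{equation}\label{lind}
\frac1{NT}\sum_{i=1}^N\sum_{t=1}^{T+\tau}\rE\big(|\ep_{it}|^2I(|\ep_{it}|\ge\eta\sqrt T)\big)\to0.
\end{equation}
\item[(c)] $T=T(N)$ and $N/T\to c\in(0,\infty)$ as $N\to\infty$.
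\end{description}
Then, almost surely, $F^{\bM_N}$ converges weakly to a non-random distribution $F_c$, whose Stieltjes transform $m$ satisfies
\begin{equation}\label{quartic}
(1-c^2m^2(z))(c+czm(z)-1)^2=1,\qquad \Im z>0.
\end{equation}
The mass of $F_c$ at the origin is $\max(0,1-1/c)$. The rest of $F_c$ has a density, which vanishes for $|x|>a$ and equals
$$\phi_c(x)=\frac1{2c\pi}\sqrt{\frac{y_0^2}{1+y_0}-\Big(\frac{1-c}{|x|}+\frac1{\sqrt{1+y_0}}\Big)^2}$$
for $0<|x|\le a$. In this formula $y_0$ denotes the largest real root of
\begin{equation}\label{y0}
y^3-\frac{(1-c)^2-x^2}{x^2}y^2-\frac4{x^2}y-\frac4{x^2}=0.
\end{equation}
The endpoint is $a=2$ for $c=1$ and $a=(1-c)\sqrt{1+y_1}/(y_1-1)$ for $c\ne1$, where $y_1$ is the unique root of
\begin{equation}\label{y1}
((1-c)^2-1)y^3+y^2+y-1=0
\end{equation}
in $(1,\infty)$ if $c<1$, and in $(0,1)$ if $c>1$.
\end{thm}

\begin{remark}
Condition (\ref{lind}) holds when the $\ep_{it}$ have a common distribution not depending on $N$. It also holds when $\rE|\ep_{it}|^{2+\delta}\le M$ for some $\delta>0$, as in Jin et al.\ (2014), since each summand is then at most $M(\eta\sqrt T)^{-\delta}$.
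\end{remark}

Jin et al.\ (2014) truncate the entries and remove one vector $\be_t$ at a time from the resolvent. Since $\be_t$ is coupled to $\be_{t\pm\tau}$, this leads to a perturbed recursion along the time axis. Having obtained (\ref{quartic}), they compute its four roots and decide which one is $m$. Bai and Wang (2015) write $\bM_N=T^{-1}\mathbf{X}\bC\mathbf{X}^*$ with a band matrix $\bC$ whose LSD is the arcsine law. They apply Theorem 4.1 of Bai and Silverstein (2010), which rests on truncation and the moment method, and reach (\ref{quartic}) by contour integration. For the density they refer to Jin et al.\ (2014).

Under stronger moment assumptions, (\ref{quartic}) also follows from two general results on linear processes. Liu, Aue and Paul (2015) use a circulant approximation and a comparison with Gaussian entries, while Bhattacharjee and Bose (2016) use moments and free probability. For the physics literature on the same matrix, see Nowak and Tarnowski (2016).

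Our aim is a proof that is both short and self-contained. It rests on two observations. First, after about one summand in every $L$ is discarded from (\ref{M}), what is left is a sum of \emph{independent} matrices of rank at most $L$. Removing one of these from the resolvent gives a closed equation at once, with no recursion, no Gaussian comparison and no truncation of the matrix. Second, the equation arrives in the unsquared form
\begin{equation}\label{unsq}
1-c-czm(z)=\frac1{\sqrt{1-c^2m^2(z)}},
\end{equation}
with the principal square root. The left-hand side therefore has positive real part. This information is lost in (\ref{quartic}), and it settles both the choice of root and the mass at the origin.

The individual tools are known. The resolvent step is a block version of the argument of Mar\v{c}enko and Pastur (1967) and Silverstein and Bai (1995). We use (\ref{lind}) only through quadratic forms, as Yaskov (2016) does at lag $0$. Cutting a dependent sum into independent blocks is Bernstein's device; see Banna, Merlev\`ede and Peligrad (2015) for its use with random matrices. Concentration is obtained from rank bounds as in Guntuboyina and Leeb (2009). The factorization in Section 5 is Ferrari's, with the resolvent cubic (\ref{y0}) of Jin et al.\ (2014), written in a different variable.

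\section{Notation}

Put $b=1-c$, $c_N=N/T$, $\mathbb{C}^+=\{z:\Im z>0\}$ and $D=\{u\in\mathbb{C}:|u|\le\frac12\}$, and let $\|\cdot\|$ be the spectral norm. The principal branch
$$\psi(u)=(1-u^2)^{-1/2}$$
is analytic with positive real part on $\mathbb{C}^+\cup\{|u|<1\}$. On $D$ we have $|\psi'|\le\frac12(\frac43)^{3/2}<1$.

The Stieltjes transform of a finite measure $F$ on $\mathbb{R}$ is $m_F(z)=\int(x-z)^{-1}dF(x)$, $z\in\mathbb{C}^+$. By dominated convergence, $-\ri v\,m_F(\ri v)$ tends to $F(\mathbb{R})$ as $v\to\infty$ and to $F(\{0\})$ as $v\downarrow0$. The inversion formula says that $\pi^{-1}\int_\alpha^\beta\Im m_F(x+\ri v)\,dx\to F((\alpha,\beta))$ as $v\downarrow0$, whenever $\alpha<\beta$ are not atoms of $F$.

For Hermitian $\bA,\bB$ and $v=\Im z>0$ we have $\|(\bA-z\bI)^{-1}\|\le1/v$ and
\begin{equation}\label{rank}
\big|\tr(\bA-z\bI)^{-1}-\tr(\bB-z\bI)^{-1}\big|\le\frac2v\rank(\bA-\bB),
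\end{equation}
because the difference of the resolvents has norm at most $2/v$ and the same rank as $\bA-\bB$.

We now form the blocks. Fix an integer $L\ge2$ and let $r=\lfloor T/(L\tau)\rfloor$. Cut $\{1,\dots,rL\tau\}$ into $r$ intervals of length $L\tau$, and split each interval into its residue classes modulo $\tau$. This gives $J=r\tau$ disjoint blocks of the form $\{t,t+\tau,\dots,t+(L-1)\tau\}$, and $T-L\tau<JL\le T$. To the $j$-th block attach the $N\times L$ matrix
$$\bY_j=T^{-1/2}(\be_t,\be_{t+\tau},\dots,\be_{t+(L-1)\tau}).$$
These matrices are independent. Let $\bC$ be the $L\times L$ matrix with $\frac12$ on the two diagonals next to the main one and $0$ elsewhere, so that $\|\bC\|\le1$. Then
$$\widetilde\bM_N=\sum_{j=1}^J\bY_j\bC\bY_j^*$$
consists of $J(L-1)$ of the $T$ summands in (\ref{M}). Each omitted summand has rank at most $2$, so
\begin{equation}\label{cut}
\rank(\bM_N-\widetilde\bM_N)\le2(L\tau+T/L).
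\end{equation}

\section{Two Useful Lemmas}

For $u\in D$ we have $\|(\bI+u\bC)^{-1}\|\le2$. Set $\psi_L(u)=L^{-1}\tr(\bI+u\bC)^{-1}$. The first lemma takes the place of the arcsine lemma of Bai and Wang (2015).

\begin{lemma}\label{walk}
For all $u\in D$, $|\psi_L(u)-\psi(u)|\le4/L$.
\end{lemma}

\begin{proof}
Let $p_k$ be the probability that a simple symmetric random walk is at its starting point after $k$ steps. By the binomial series,
$$\sum_{k\ge0}p_k(-u)^k=\sum_{n\ge0}\binom{2n}{n}\Big(\frac u2\Big)^{2n}=\psi(u).$$
The entry $(\bC^k)_{tt}$ is the probability that the walk started at $t$ is at $t$ after $k$ steps without having left $\{1,\dots,L\}$. It equals $p_k$ when $k<t\le L-k$, so $|L^{-1}\tr\bC^k-p_k|\le2k/L$. Expanding $(\bI+u\bC)^{-1}$ in powers of $u$ gives $|\psi_L(u)-\psi(u)|\le\sum_k2^{-k}\,2k/L=4/L$.
\end{proof}

The second lemma is the usual law of large numbers for quadratic forms; compare Proposition 2.1 of Yaskov (2016).

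\begin{lemma}\label{quad}
Assume (a)--(c) and fix $L$. For each $j$, let $\bQ_j$ be an $N\times N$ random matrix that is independent of $\bY_j$ and satisfies $\|\bQ_j\|\le1$. Then, as $N\to\infty$,
$$\frac1T\sum_{j=1}^J\rE\Big\|\bY_j^*\bQ_j\bY_j-\frac{\tr\bQ_j}{T}\,\bI\Big\|\to0.$$
\end{lemma}

\begin{proof}
Condition on $\bQ_j=(q_{ik})$ and note that $\sum_{i,k}|q_{ik}|^2\le N$. Let $s,t$ belong to the $j$-th block. If $s\ne t$, then $\rE|\be_s^*\bQ_j\be_t|^2=\sum_{i,k}|q_{ik}|^2\le N$. For $s=t$, write
$$\be_t^*\bQ_j\be_t-\tr\bQ_j=\sum_{i<k}q_{ik}\bar\ep_{it}\ep_{kt}+\sum_{i>k}q_{ik}\bar\ep_{it}\ep_{kt}+\sum_iq_{ii}(|\ep_{it}|^2-1).$$
Each of the first two sums has orthogonal terms, hence second absolute moment at most $N$. In the third, split $|\ep_{it}|^2$ according to whether $|\ep_{it}|<\eta\sqrt T$, and center both parts. Since $\rE\big(|\ep_{it}|^4I(|\ep_{it}|<\eta\sqrt T)\big)\le\eta^2T$, the third sum has expected modulus at most
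$$\eta\sqrt{NT}+2\ell_t,\qquad\text{where }\ \ell_t=\sum_i\rE\big(|\ep_{it}|^2I(|\ep_{it}|\ge\eta\sqrt T)\big).$$
The norm of a matrix is at most the sum of the moduli of its entries. As $JL\le T$, the quantity in the lemma is thus bounded by
$$\frac{2L\sqrt N}{T}+\eta\sqrt{c_N}+\frac2{T^2}\sum_{t=1}^T\ell_t.$$
By (\ref{lind}) this tends to $\eta\sqrt c$, and $\eta>0$ is arbitrary.
\end{proof}

\section{Derivation of the Stieltjes Transform}

Fix $z=\ri v$ with $v\ge2c+2$, and take $N$ so large that $c_N\le c+1$. Define
$$u_N=u_N(z)=\frac1T\tr(\bM_N-z\bI)^{-1},\qquad \bG=(\widetilde\bM_N-z\bI)^{-1},\qquad \tu=\frac1T\tr\bG.$$
Both $u_N$ and $\tu$ lie in $D$, since $c_N/v\le\frac12$. Equation (\ref{unsq}) says that $cm(z)$ is a zero of
$$f(u)=zu+\psi(u)-b.$$
Because $|\psi'|<1$ on $D$,
\begin{equation}\label{lip}
|u-u'|\le|f(u)-f(u')|\le2v|u-u'|,\qquad u,u'\in D.
\end{equation}

\medskip\noindent\textbf{Step 1: $\rE|f(u_N)|\to0$.}
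Let $\bG_j=(\widetilde\bM_N-\bY_j\bC\bY_j^*-z\bI)^{-1}$, which is independent of $\bY_j$, and consider the $L\times L$ matrices
$$\bA_j=\bY_j^*\bG_j\bY_j,\qquad \bB_j=\bY_j^*\bG\bY_j,\qquad \bS_j=\bI-\bC\bB_j.$$
The resolvent identity $\bG_j-\bG=\bG_j\bY_j\bC\bY_j^*\bG$ gives $\bA_j-\bB_j=\bA_j\bC\bB_j$, and hence
\begin{equation}\label{key}
(\bI+\bC\bA_j)\bS_j=\bI.
\end{equation}
Put $\bDel_j=\bA_j-\tu\bI$ and $\bGam_j=\bY_j^*\bY_j-c_N\bI$. By (\ref{rank}), $|T^{-1}\tr\bG_j-\tu|\le L/T$. Lemma \ref{quad}, applied with $\bQ_j=\bG_j$ and with $\bQ_j=\bI$, therefore yields
\begin{equation}\label{small}
\frac1T\sum_{j=1}^J\rE\big(\|\bDel_j\|+\|\bGam_j\|\big)\to0.
\end{equation}
We claim that
\begin{equation}\label{det}
\|\bS_j-(\bI+\tu\bC)^{-1}\|\le4\big(\|\bDel_j\|+\|\bGam_j\|\big).
\end{equation}
Indeed, $\|\bS_j\|\le1+\|\bY_j^*\bY_j\|/v\le(3+\|\bGam_j\|)/2$. If $\|\bGam_j\|>1$, the left-hand side of (\ref{det}) is at most $\|\bS_j\|+2\le4\|\bGam_j\|$. If $\|\bGam_j\|\le1$, then $\|\bS_j\|\le2$, and by (\ref{key})
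$$\bS_j-(\bI+\tu\bC)^{-1}=-(\bI+\tu\bC)^{-1}\bC\bDel_j\bS_j,$$
which has norm at most $4\|\bDel_j\|$.

Taking traces in $\bI+z\bG=\bG\widetilde\bM_N$, we find
$$c_N+z\tu=\frac1T\sum_{j=1}^J\tr(\bC\bB_j)=\frac1T\sum_{j=1}^J(L-\tr\bS_j)=\frac{JL}T\big(1-\psi_L(\tu)\big)+\theta_N,$$
where $\rE|\theta_N|\to0$ by (\ref{small}) and (\ref{det}). Since $c_N\to c$, $JL/T\to1$ and $|\psi_L|\le2$, Lemma \ref{walk} gives $\limsup_N\rE|f(\tu)|\le4/L$. Moreover, (\ref{rank}), (\ref{cut}) and (\ref{lip}) show that
$$|f(u_N)-f(\tu)|\le8\Big(\frac{L\tau}T+\frac1L\Big).$$
Thus $\limsup_N\rE|f(u_N)|\le12/L$. The left-hand side does not depend on $L$, so it is $0$.

\medskip\noindent\textbf{Step 2: $f(u_N)\to0$ almost surely.}
We use the bounded differences inequality (McDiarmid, 1989): if a real function $\xi$ of $N$ independent random vectors changes by at most $\gamma$ whenever one of the vectors is changed, then $\rP(\xi-\rE\xi\ge\lambda)\le\exp(-2\lambda^2/(N\gamma^2))$ for all $\lambda>0$.

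Regard $\xi=|f(u_N)|$ as a function of the $N$ rows of $(\ep_{it})$. Changing one row affects only one row and one column of $\bM_N$, which is a perturbation of rank at most $2$. By (\ref{rank}) and (\ref{lip}) we may take $\gamma=8/T$. The resulting bound $\exp(-\lambda^2T^2/(32N))$ is summable in $N$, so the claim follows from Step 1 and the Borel--Cantelli lemma.

\medskip\noindent\textbf{Step 3: the limit.}
With probability one, $f(u_N)\to0$ for all rational $v\ge2c+2$ simultaneously. Fix such an outcome. By Helly's theorem, every subsequence of $F^{\bM_N}$ has a further subsequence converging vaguely to a measure $F$ of mass at most $1$. Along it, $u_N(z)\to u(z):=cm_F(z)$. Hence, at $z=\ri v$ with rational $v\ge2c+2$, we have $u(z)\in D$ and
\begin{equation}\label{ueq}
b-zu(z)=\psi(u(z)).
\end{equation}
Letting $v\to\infty$ gives $b+cF(\mathbb{R})=1$, so $F$ is a probability measure. By (\ref{lip}), $f$ has at most one zero in $D$. The values of $u$ at these points are therefore determined by $c$ alone. By the identity theorem and the inversion formula, so is $F$, which we now call $F_c$. It follows that $F^{\bM_N}\to F_c$ weakly, almost surely.

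Finally, $u$ maps $\mathbb{C}^+$ into $\mathbb{C}^+$, where $\psi$ is analytic. So (\ref{ueq}) extends to all $z\in\mathbb{C}^+$. This is (\ref{unsq}), and squaring it gives (\ref{quartic}).

\begin{remark}
Assumption (a) was used only to ensure that $L\tau/T\to0$ for fixed $L$. The same proof therefore covers lags that vary with $N$, provided that $1\le\tau=o(T)$.
\end{remark}

\section{Derivation of the Density Function}

Let $w(z)=b-zu(z)=\psi(u(z))$ for $z\in\mathbb{C}^+$. Then $\Re w(z)>0$. Substituting $u=(b-w)/z$ into $w^2(1-u^2)=1$ shows that $w(z)$ is a zero of
$$P_z(w)=w^4-2bw^3+(b^2-z^2)w^2+z^2.$$
As $P_z$ is monic, $w(z)$ is bounded on bounded subsets of $\mathbb{C}^+$.

\medskip\noindent\textbf{The point mass.}
Let $p=F_c(\{0\})$. As $v\downarrow0$ we have $w(\ri v)\to b+cp$, so $b+cp\ge0$. If $p>0$, then $|u(\ri v)|\to\infty$, so $w(\ri v)=\psi(u(\ri v))\to0$ and $b+cp=0$. Together these give $p=\max(0,1-1/c)$.

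\medskip\noindent\textbf{The density.}
Fix a real $x\ne0$. For $y>0$, equation (\ref{y0}) is equivalent to
\begin{equation}\label{xy}
x^2=\frac4{y^2}+\frac{b^2}{1+y}.
\end{equation}
The right-hand side decreases strictly from $\infty$ to $0$ on $(0,\infty)$. Thus (\ref{y0}) has exactly one positive root. This root is $y_0$, and it decreases strictly from $\infty$ to $0$ as $|x|$ increases. Write
$$y=y_0,\qquad \sigma=|x|\sqrt{1+y},\qquad \kappa=\frac{|x|\,y}{2\sqrt{1+y}}.$$
By (\ref{xy}), $\sigma^2-b^2=4(1+y)/y^2$. Hence $\sigma>|b|$ and $\kappa^2(\sigma^2-b^2)=x^2$. Also $2\kappa\sigma=\sigma^2-x^2$. Multiplying out with these two identities, we obtain
$$P_x(w)=\big[w^2-(\sigma+b)(w-\kappa)\big]\big[w^2+(\sigma-b)(w+\kappa)\big].$$
The second factor is a quadratic with positive coefficients, so its zeros have negative real part. Therefore every limit point of $w(x+\ri v)$ as $v\downarrow0$ is a zero of the first factor. The discriminant of that factor is $-x^2d(x)$, where
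\begin{equation}\label{d}
\begin{split}
d(x)=\frac{(\sigma+b)(4\kappa-\sigma-b)}{x^2}
&=\Big(\frac{y+1}{\sqrt{1+y}}+\frac b{|x|}\Big)\Big(\frac{y-1}{\sqrt{1+y}}-\frac b{|x|}\Big)\\
&=\frac{y^2}{1+y}-\Big(\frac b{|x|}+\frac1{\sqrt{1+y}}\Big)^2.
\end{split}
\end{equation}
Both of its zeros have $|\Im w|=\frac12|x|\sqrt{\max(d(x),0)}$, so there is no need to choose between them. Since $cm(z)=(b-w(z))/z$ and $\Im m>0$,
$$\lim_{v\downarrow0}\frac1\pi\Im m(x+\ri v)=\frac1{2c\pi}\sqrt{\max(d(x),0)}.$$
Moreover, $m(x+\ri v)$ is bounded for $0<v\le1$ and $x$ in any compact subset of $\mathbb{R}\setminus\{0\}$. By the inversion formula and dominated convergence, the last display is the density of $F_c$ on $\mathbb{R}\setminus\{0\}$.

\medskip\noindent\textbf{The support.}
It remains to show that $d(x)$ has the sign of $a-|x|$. Put
$$h=\frac{|x|(y-1)}{\sqrt{1+y}},\qquad g(y)=\frac{(y-1)\sqrt{1+y}}{y^{3/2}}.$$
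By (\ref{d}) and $\sigma+b>0$, $d(x)$ has the sign of $h-b$. By (\ref{xy}),
$$h^2-b^2=\frac{4y}{(1+y)^2}\big(g(y)^2-b^2\big).$$
Both $h$ and $g(y)$ have the sign of $y-1$. It follows that $h-b$ and $g(y)-b$ have the same sign. This is immediate if $b(y-1)\le0$. Otherwise $h+b$ and $g(y)+b$ have the same nonzero sign, and we use the last display.

Now $g'(y)=(y+3)/(2y^{5/2}\sqrt{1+y})>0$, and $g$ increases from $-\infty$ to $1$ on $(0,\infty)$. As $b<1$, the equation $g(y)=b$ has exactly one positive solution. This equation says that $(y-1)^2(1+y)=b^2y^3$, which is (\ref{y1}), and that $y-1$ has the sign of $1-c$. Its solution is therefore the number $y_1$ of the theorem, with $y_1=1$ when $c=1$.

Consequently $d(x)$ has the sign of $y_0-y_1$. This is the sign of $a'-|x|$, where $a'$ is the value of $|x|$ at which $y_0=y_1$. At that point $h=b$, so $a'=b\sqrt{1+y_1}/(y_1-1)$ if $c\ne1$. If $c=1$, then (\ref{xy}) gives $a'=2$. In both cases $a'=a$, and Theorem \ref{main} is proved. \qed

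\end{document}
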